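# The Price of Strategyproofness in Linear Contextual Bandits: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In a clinical trial with self-reported symptoms, a patient may lie in order to avoid an exploratory treatment. Algorithms that remove this incentive are called strategyproof, and recent work shows that their regret is of order $T^{2/3}$ on worst-case features. We determine their optimal regret for every finite feature map. From the features alone we define a rational number $\rho\in[0,1]$, which measures how much truthfulness inflates the cost of an observation. We prove that the minimax Bayesian regret is $\widetilde\Theta(T^{(2-\rho)/(3-\rho)})$. One algorithm attains this rate, satisfies the same bound in the frequentist model, and has polylogarithmic problem-dependent regret. The classification has infinitely many classes, since every rational exponent in $[1/2,2/3]$ occurs. Yet strategyproofness is often free: almost every feature map with more actions than dimensions admits $\widetilde O(\sqrt T)$ regret. Finally, we allow infinitely many types. Suppose that there are $K$ actions and $d$ dimensions, and that each agent's best action beats a uniformly random one by at least $s$. Then letting agents choose from one fixed menu of lotteries gives regret $\widetilde O(\sqrt{KdT/s})$, which is optimal in all four parameters.

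## 1 Introduction

Many learning systems act on information that their users supply. A doctor selects a dose from reported symptoms, and a routing platform selects a model from a user's description of a task. The system needs to try actions that currently look inferior. Each user wants the action that currently looks best, and can often obtain it by posing as someone else.

Hu & Duan (2025) formulated this conflict as a linear contextual bandit with private contexts, and showed that standard algorithms can suffer linear regret in it. Anonymous (2026), the work closest to ours, proved that strategyproof algorithms need $\Omega(T^{2/3})$ regret in the worst case. They matched this order with an algorithm, CGT-UCB, that also has polylogarithmic problem-dependent regret. They left infinite type spaces open. The model differs from incentivized exploration (Mansour et al., 2020), where the system persuades agents by withholding its data. Here the system and the agents hold the same estimate.

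The known lower bound uses specially built features. A designer, however, knows her own features, and existing results do not tell her what truthfulness will cost on them. Questions of this kind have complete answers in neighboring fields. Finite partial monitoring games have regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014; Kirschner et al., 2020), although Lattimore (2022) found the exponent $4/7$ in a finite game under Rustichini's notion of regret. Slivkins et al. (2025) characterize the finite reward structures on which greedy play succeeds. We ask the corresponding question for strategyproof learning:

*For a given feature map, what is the best regret of a strategyproof algorithm, and when is it as small as the regret without incentives?*

The answer comes from an externality. Suppose that type $m$ is to try an action on which she expects to lose $\varepsilon$. She reports truthfully only if every other report also loses her at least $\varepsilon$. If some type $j$ loses $\kappa$ times as much as $m$ on every action, then the lottery offered to $j$ must be degraded by $\kappa\varepsilon$. The observation therefore costs $\kappa\varepsilon$ instead of $\varepsilon$. We show that these markups determine the regret exponent.

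**Table 1:** Optimal strategyproof regret with $M\ge2$ types, $K\ge2$ actions and dimension $d$.

| Setting | Bound of CGT-UCB | This paper |
|---|---|---|
| Any nontrivial finite feature map | $\widetilde O(T^{2/3})$ | $\widetilde\Theta(T^{(2-\rho)/(3-\rho)})$ (Cor. 1) |
| Generic features, $K>d$ or $M\ge d$ | $\widetilde O(T^{2/3})$ | $\widetilde\Theta(\sqrt T)$ (Thm. 3) |
| Generic features, $K\le d$ and $M<d$ | $\widetilde O(T^{2/3})$ | $\widetilde\Theta(T^{2/3})$ (Thm. 3) |
| Any type set, $K\ge3$, stakes at least $s$ | requires finite $M$ | $\widetilde\Theta(\sqrt{KdT/s})$ (Thm. 6) |

In the first three rows, the upper bounds hold in both the frequentist and Bayesian models, and the lower bounds are Bayesian. The last row is frequentist.

Our contributions are the following.

- **A lower bound for every feature map.** Section 3 defines the price exponent $\rho$ and proves a lower bound of $\Omega(T^{(2-\rho)/(3-\rho)})$. It also shows that every rational $\rho\in[0,1]$ occurs, and computes $\rho$ for generic features.
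- **One algorithm that matches all of these bounds.** Section 4 gives a strategyproof algorithm that does not use the type distribution. The main difficulty is that truthful exploration can almost stop when the estimate is close to a tie. We handle this with a local-time argument.
- **Infinitely many types.** Section 5 constructs a menu of lotteries, independent of the features and the data, from which selfish choices produce near-optimal exploration.

## 2 Problem Formulation

We use the model of Anonymous (2026) with standard Gaussian noise. There are $M$ types and $K$ actions. Each *pair* $(m,a)$ has a known feature $\phi(m,a)\in\mathbb R^d$ of norm at most one. The map $\phi$ is *nontrivial* if some type has two actions with different features. Otherwise all algorithms have zero regret.

In round $t\le T$, where $T\ge2$, an agent arrives with private type $I_t$ drawn independently from a distribution $\beta$ with $\beta_{\min}=\min_m\beta_m>0$. Given the history $\mathcal F_t$, the system assigns a lottery $q_m^t$ over actions to each report $m$. The action $a_t$ is drawn from the lottery of the agent's report. The reward is
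$$r_t=\langle\phi_t,\theta^*\rangle+\eta_t,\qquad \phi_t=\phi(I_t,a_t),$$
where the $\eta_t$ are independent $\mathcal N(0,1)$ variables. Under truthful reports, the public estimate evolves by
$$\Gamma_{t+1}^{-1}=\Gamma_t^{-1}+\phi_t\phi_t^\top,\qquad \hat\theta_{t+1}=\hat\theta_t+\Gamma_{t+1}\phi_t\big(r_t-\langle\phi_t,\hat\theta_t\rangle\big).\tag{1}$$

In the **frequentist** model, $\|\theta^*\|\le1$, $\hat\theta_1=0$ and $\Gamma_1=I$, so $\hat\theta_t$ is the ridge estimate. In the **Bayesian** model, $\theta^*\sim\mathcal N(\hat\theta_1,\Gamma_1)$ for a known prior with $\|\hat\theta_1\|\le1$ and $0\prec\Gamma_1\preceq I$, so $\hat\theta_t$ is the posterior mean.

The *gap* of a pair is $\Delta_{m,a}(\theta)=\max_b\langle\phi(m,b)-\phi(m,a),\theta\rangle$. We write $\Delta_m(\theta)\in\mathbb R^K$ for the gap vector of type $m$, and $\hat\Delta$ for gaps at the current estimate.

**Definition 1 (Strategyproofness).** An algorithm is strategyproof if, after every history,
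$$\langle\hat\Delta_m,q_m^t\rangle\le\langle\hat\Delta_m,q_j^t\rangle\qquad\text{for all types }m,j.\tag{2}$$
As usual, agents report truthfully when (2) holds.

**Definition 2 (Regret).** For fixed $\theta^*$, the regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{I_t,a_t}(\theta^*)$. Its average over the prior is $\mathrm{BR}_T$. The minimax Bayesian regret of $(\phi,\beta)$ is
$$\mathrm{BR}_T^*=\sup_{\text{priors}}\ \inf_{\text{strategyproof algorithms}}\mathrm{BR}_T .$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\phi,\beta)$ and may change between occurrences. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\|x\|_\Gamma^2=x^\top\Gamma x$.

## 3 The Price of Information and the Lower Bound

### 3.1 The price exponent

**Definition 3 (Markup and price).** The markup of type $m$ and the price of pair $(m,a)$ are
$$\kappa_m(\theta)=\max_j\ \min_{b:\,\Delta_{m,b}(\theta)>0}\frac{\Delta_{j,b}(\theta)}{\Delta_{m,b}(\theta)},\qquad P_{m,a}(\theta)=\kappa_m(\theta)\,\Delta_{m,a}(\theta).$$
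If $\Delta_m(\theta)=0$, we set $\kappa_m(\theta)=1$.

Taking $j=m$ shows that $\kappa_m\ge1$. Taking $b=a$ shows that $P_{m,a}(\theta)\le2\|\theta\|$.

Different pairs can reveal the same information, and the system may use the cheapest one. The pairs that are *informative* about a direction $w$ form the set
$$\mathcal I(w)=\{(m,a):\langle\phi(m,a),w\rangle\ne0\}.$$
The following function records how expensive truthfulness can make information that would otherwise cost $\varepsilon>0$:
$$\Pi(\varepsilon)=\sup\Big\{\min_{A\in\mathcal I(w)}P_A(\theta)\ :\ \|\theta\|\le1,\ \ \mathcal I(w)\neq\varnothing,\ \min_{A\in\mathcal I(w)}\Delta_A(\theta)=\varepsilon\Big\}.\tag{3}$$
An empty supremum is zero.

**Lemma 1.** *Either $\Pi\equiv0$, or $\Pi(\varepsilon)=\Theta(\varepsilon^\rho)$ as $\varepsilon\downarrow0$ for a rational $\rho\in[0,1]$.*

We call $\rho=\rho(\phi)$ the *price exponent*, and set $\rho=1$ if $\Pi\equiv0$. All proofs for this section are in Appendix A.

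### 3.2 Regret lower bound

**Theorem 1.** *For every nontrivial $\phi$, every $\beta$ and all large $T$,*
$$\mathrm{BR}_T^*\ge c\,T^{(2-\rho)/(3-\rho)}.$$

Resolving an uncertainty of size $\varepsilon$ takes about $\varepsilon^{-2}$ observations, each priced at $\varepsilon^\rho$. Leaving it unresolved costs $\varepsilon T$. The theorem balances these two costs.

### 3.3 Which exponents occur

By analogy with partial monitoring, one might expect only $\rho=0$ and $\rho=1$. Intermediate values arise when several types compete to supply the same information. For example, if one supplies it at price $\varepsilon/y$ and another at price $y$, the hardest parameter has $y=\sqrt\varepsilon$. This corresponds to regret $T^{3/5}$.

**Theorem 2.** *Every rational number in $[0,1]$ is the price exponent of a nontrivial finite feature map.*

For generic features, only the two extremes appear.

**Theorem 3.** *(a) If no type is indifferent among all actions at any $\theta\ne0$, then $\rho=1$.*

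*(b) Let $M,K\ge2$. Lebesgue-almost every feature map has $\rho=1$ if $K>d$ or $M\ge d$, and $\rho=0$ otherwise.*

The case $M\ge d$ reflects the familiar fact that diverse optimal features make exploration free (Hao et al., 2020). Part (a) requires no such diversity.

## 4 Budgeted Truthful Exploration

Algorithm 1 gives every type a small regret budget. For each pair, it finds the strategyproof policy that samples this pair most often within the budget, and it then averages these policies. Enforcing (2) by a linear program follows Hu & Duan (2025), and the confidence gate is adapted from CGT-UCB.

Let $\alpha=4\sqrt{d\log(1+T)}$. In round $t$, let $\sigma_{m,a}=\|\phi(m,a)\|_{\Gamma_t}$ be the *width* of a pair, and let $\hat a_m$ be an action with $\hat\Delta_{m,\hat a_m}=0$.

> **Algorithm 1: Budgeted Truthful Exploration**
>
> Set $n=0$. In each round $t$:
>
> 1. **Gate.** If $\hat\Delta_{m,a}>\alpha(\sigma_{m,a}+\sigma_{m,\hat a_m})$ for all $m$ and all $a\ne\hat a_m$, assign $\hat a_m$ to each report $m$ and go to step 5.
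> 2. Otherwise the round is *active*. Increase $n$ by one and set $\delta_t=n^{-1/(3-\rho)}$.
> 3. For each pair $(m,a)$, maximize $q_m(a)$ over lotteries $(q_1,\dots,q_M)$, subject to (2) and to $\langle\hat\Delta_j,q_j\rangle\le\delta_t$ for all $j$.
> 4. Let $q^t$ be the average of the $MK$ solutions.
> 5. Serve the agent and update by (1).

The greedy policy is feasible in step 3, and the constraints are linear. Hence the algorithm is strategyproof and respects its budget. The next lemma connects step 3 to prices.

**Lemma 2.** *Fix an active round, a type $m$ and $\ell\ge0$. Suppose that every type $j$ has a lottery $p_j$ with $\langle\hat\Delta_j,p_j\rangle\le\delta_t$ and $\langle\hat\Delta_m,p_j\rangle\ge\ell$. Then, for every $a$,*
$$q_m^t(a)\ge\frac1{MK}\min\Big\{1,\frac{\ell}{\hat\Delta_{m,a}}\Big\},$$
*where the minimum is $1$ if $\hat\Delta_{m,a}=0$.*

**Theorem 4.** *Uniformly over $\|\theta^*\|\le1$ in the frequentist model, and over priors in the Bayesian model, Algorithm 1 satisfies*
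$$R_T,\ \mathrm{BR}_T\ \le\ C\,T^{(2-\rho)/(3-\rho)}\log^5T.$$

A low price does not by itself give fast learning. Near a tie, cheap observations may be available only at a very low rate, so a round-by-round comparison of regret with information is not enough. We instead show that the estimate leaves a narrow neighborhood of a tie after correspondingly few observations. The two effects cancel. The proofs for this section are in Appendix B.

Theorems 1, 2 and 4 give the classification.

**Corollary 1.** *Every nontrivial finite feature map satisfies*
$$\mathrm{BR}_T^*=\widetilde\Theta\big(T^{(2-\rho)/(3-\rho)}\big).$$
*The exponents that occur are exactly the rational numbers in $[1/2,2/3]$. The rate $\widetilde O(\sqrt T)$ is attainable if and only if $\Pi(\varepsilon)=O(\varepsilon)$.*

The same algorithm has polylogarithmic problem-dependent regret, although with larger powers than CGT-UCB.

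**Theorem 5.** *In the frequentist model, suppose that each type has a unique optimal action, and let $\Delta_{\min}$ be the smallest positive gap at $\theta^*$. Then Algorithm 1 has $R_T\le C\Delta_{\min}^{-4}\log^5T$.*

## 5 A Fixed Menu for Infinitely Many Types

Theorem 3(a) traces the cost of strategyproofness to agents who are nearly indifferent among *all* actions. We now quantify this in the frequentist model. The type set may be arbitrary, and arrivals may be chosen adaptively. Define the *stake* of a type as its mean gap $\frac1K\sum_a\Delta_{m,a}(\theta^*)$. A lower bound on stakes still allows the best actions to be arbitrarily close.

For $0<\delta\le1/4$, let $L=\log(1/\delta)$ and define a convex menu of lotteries with full support:
$$Q_\delta=\Big\{q:\ \min_a q(a)\ge\frac\delta K\,h(q)\Big\},\qquad h(q)=1+\frac1{KL}\sum_a\log\frac1{Kq(a)}.$$
The *fixed-menu algorithm* gives each report its favorite lottery in $Q_\delta$ under $\hat\theta_t$. It is strategyproof by construction.

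In this menu, an agent who spreads probability over her nearly optimal actions is allowed to put less probability on her bad ones. This makes exploration in her own interest.

**Lemma 3.** *Let $\Delta$ be a gap vector with mean $S$, and let $q$ minimize $\langle\Delta,q\rangle$ over $Q_\delta$. Then $\langle\Delta,q\rangle\le2\delta S$ and $q(a)\ge\delta/K$ for all $a$. If $S>0$, then also*
$$q(a)\ge\frac1{4KL}\cdot\frac{\delta S}{\delta S+\Delta_a}.$$

Selfish choice thus reproduces inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). The link between that rule and the log-barrier is known (Foster et al., 2020). The new point is that the barrier can be built into the menu, so that no payments are needed.

**Theorem 6.** *(a) Suppose that all arriving agents have stake at least $s>0$. With $\delta=\min\{1/4,\sqrt{Kd/(sT)}\log(1+T)\}$, the fixed-menu algorithm has*
$$R_T\le60\sqrt{KdT/s}\,\log(1+T).$$

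*(b) Let $K\ge3$, $d\ge2$, $s\le1/6$, and let $T$ be large enough in terms of these. Every strategyproof algorithm has $R_T\ge c\sqrt{KdT/s}$ on some instance with finitely many i.i.d. types and all stakes at least $s$. Here $c$ is an absolute constant.*

The proofs are in Appendix C.

## 6 Conclusion

The regret exponent of a strategyproof linear bandit is determined by the markups that types impose on one another's exploration. It can be any rational number between $1/2$ and $2/3$, and it equals $1/2$ when every agent has something at stake.

Two questions remain. Our constants in Corollary 1 depend on the feature map and are not optimized. Also, Theorem 1 chooses a worst-case prior. We do not know whether the same lower bound holds on every feature map when agents use the ridge estimate centered at zero.

## A Missing Details for Section 3

### A.1 Proof of Lemma 1

Gaps and prices are positively homogeneous of degree one in $\theta$. If the constraints in (3) are feasible for some $\varepsilon_0$, scaling therefore makes them feasible for all $\varepsilon\le\varepsilon_0$. In that range, $\varepsilon\le\Pi(\varepsilon)\le2$.

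The graph of $\Pi$ is defined by a first-order formula over the reals, so $\Pi$ is semialgebraic by the Tarski–Seidenberg theorem. By Puiseux expansion, a positive semialgebraic function on $(0,\varepsilon_0)$ equals $(c+o(1))\varepsilon^\rho$ at zero, for some $c>0$ and rational $\rho$ (Bochnak et al., 1998). The two bounds on $\Pi$ force $\rho\in[0,1]$. ∎

In both cases of the lemma, $\Pi(\varepsilon)\le C\varepsilon^\rho$ for all $\varepsilon>0$. By homogeneity, for $R\ge1$,
$$\|\theta\|\le R\ \text{ and }\ \min_{\mathcal I(w)}\Delta_A(\theta)=\varepsilon>0\quad\Longrightarrow\quad\min_{\mathcal I(w)}P_A(\theta)\le CR\,\varepsilon^\rho.\tag{4}$$

### A.2 Proof of Theorem 1

Define
$$U(\theta)=\sum_m\beta_m\max_a\langle\phi(m,a),\theta\rangle,\qquad \Lambda_t=\sum_m\beta_m\langle\hat\Delta_m,q_m^t\rangle.$$
The function $U$ is convex and $1$-Lipschitz. Given $\mathcal F_t$, the feature $\phi_t$ is independent of $\theta^*$, so
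$$\mathrm{BR}_T=\sum_t\mathbb E[U(\theta^*)-U(\hat\theta_t)]+\sum_t\mathbb E\Lambda_t.\tag{5}$$
Here $\Lambda_t\ge0$, and $\mathbb E_tU(\theta^*)\ge U(\hat\theta_t)$ by Jensen's inequality.

We use priors of the form $\theta^*=\bar\theta+\varepsilon Zw+\zeta W$, where $\|w\|=1$, $\zeta=T^{-3}$, and $(Z,W)$ is standard Gaussian in $\mathbb R\times\mathbb R^d$. The last term only makes the prior nondegenerate. Let $\hat Z_t$ and $\hat W_t$ be the posterior means. Then
$$\hat\theta_t=\bar\theta+\varepsilon\hat Z_tw+\zeta\hat W_t,\qquad\mathbb E\|\hat W_t\|\le\sqrt d.$$
The posterior of $(Z,W)$ is Gaussian with covariance at most $I$. Hence the martingale $\hat Z_t$ satisfies
$$\mathbb E[(\hat Z_{t+1}-\hat Z_t)^2\mid\mathcal F_t,\phi_t]=\frac{\operatorname{Cov}(Z,r_t\mid\mathcal F_t,\phi_t)^2}{\operatorname{Var}(r_t\mid\mathcal F_t,\phi_t)}\le\varepsilon^2\langle\phi_t,w\rangle^2+\zeta^2.\tag{6}$$

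**The case $\rho=1$.** Take $\bar\theta=0$, $\varepsilon=1/(2\sqrt T)$, and $w$ parallel to a nonzero vector $\phi(m,a)-\phi(m,b)$. Then $U(zw)=uz+\gamma|z|$ for some $u$ and some $\gamma>0$. By (6), $\mathbb E|\hat Z_t|\le1/2+o(1)$. Each term of the first sum in (5) is therefore at least
$$\gamma\varepsilon\big(\sqrt{2/\pi}-\mathbb E|\hat Z_t|\big)-2\zeta\sqrt d\ge c\varepsilon.$$
Summing over $t$ gives $c\sqrt T$.

**The case $\rho<1$.** Let $\varepsilon=T^{-1/(3-\rho)}$. Choose $(\bar\theta,w)$ feasible in (3) such that every informative pair has price at least $c\varepsilon^\rho$. There are finitely many sets $\mathcal I(w)$, so we can take $w$ from a fixed finite set of unit vectors. Write $\bar\Delta$ for gaps at $\bar\theta$, and let $\theta(z)=\bar\theta+\varepsilon zw$.

Pairs that are optimal at $\bar\theta$ are uninformative, so their rewards do not depend on $z$. Hence $U(\theta(z))\ge U(\bar\theta)$ for all $z$. Informative pairs have gap at least $\varepsilon$, and their rewards move by at most $\varepsilon|z|$. Thus
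$$|z|\le\tfrac12\quad\Longrightarrow\quad U(\theta(z))=U(\bar\theta)\ \text{ and }\ \tfrac12\bar\Delta\le\Delta(\theta(z))\le\tfrac32\bar\Delta.\tag{7}$$
An informative pair $(m,a)$ with gap exactly $\varepsilon$ gives
$$U(\theta(z))-U(\bar\theta)\ge\beta_{\min}\,\varepsilon\,\big(z\langle\phi(m,a),w\rangle-1\big)^+.$$
So there is a constant $p_0>0$ such that $U(\theta(Z))-U(\bar\theta)\ge\beta_{\min}\varepsilon$ with probability at least $2p_0$. Let $\tau$ be the first $t$ with $|\hat Z_t|>1/2$.

Suppose first that $\Pr(\tau\le T)\le p_0$. By Jensen's inequality and (7), for each $t\le T$,
$$\mathbb E[U(\theta^*)-U(\hat\theta_t)]\ge\mathbb E\big[(U(\theta^*)-U(\hat\theta_t))\mathbf 1\{t<\tau\}\big]\ge p_0\beta_{\min}\varepsilon-2\zeta\sqrt d.$$
Hence $\mathrm{BR}_T\ge c\varepsilon T$.

Suppose instead that $\Pr(\tau\le T)>p_0$. Let $N$ count the rounds $t<\tau\wedge T$ in which an informative pair is played. By (6),
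$$p_0/4\le\mathbb E\hat Z_{\tau\wedge T}^2\le\varepsilon^2\,\mathbb EN+T\zeta^2,$$
so $\mathbb EN\ge c\varepsilon^{-2}$.

We now charge for these observations. Fix $t<\tau$ and put $\omega=2\zeta\|\hat W_t\|$. By (7), $\frac12\bar\Delta-\omega\le\hat\Delta\le\frac32\bar\Delta+\omega$. Let $(m,a)$ be informative, and let $j$ attain $\kappa=\kappa_m(\bar\theta)$. Then $\kappa\bar\Delta_m\le\bar\Delta_j$ coordinatewise, and $1\le\kappa\le2/\varepsilon$. Strategyproofness gives
$$q_m^t(a)\bar\Delta_{m,a}\le2\langle\hat\Delta_m,q_m^t\rangle+2\omega\le2\langle\hat\Delta_m,q_j^t\rangle+2\omega\le3\langle\bar\Delta_m,q_j^t\rangle+4\omega.$$
Multiplying by $\kappa$, we obtain
$$q_m^t(a)P_{m,a}(\bar\theta)\le3\langle\bar\Delta_j,q_j^t\rangle+4\kappa\omega\le6\Lambda_t/\beta_{\min}+20\omega/\varepsilon.$$
Summing over informative pairs and over rounds yields
$$\sum_t\mathbb E\Lambda_t\ge c\varepsilon^\rho\,\mathbb EN-CT\zeta/\varepsilon\ge c\varepsilon^{\rho-2}.$$
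Since $\varepsilon T=\varepsilon^{\rho-2}=T^{(2-\rho)/(3-\rho)}$, the theorem follows. ∎

### A.3 Proof of Theorem 2

**Construction.** Let $\rho=k/n$ be the target value. The parameter is $\theta=(z,x,y_0,\dots,y_{n-1})$, with indices modulo $n$. Call $i$ *rising* if $\{i\rho\}+\rho\ge1$ and *falling* otherwise, where $\{\cdot\}$ is the fractional part. The number of rising indices is $\sum_i(\lfloor(i+1)\rho\rfloor-\lfloor i\rho\rfloor)=k$.

We specify features through their rewards, which are linear forms in $\theta$. Dividing all features by $\sqrt2$ at the end does not change the exponent. A *gadget* $(F,F',J)$ has four actions $b_1,\dots,b_4$ of its own, and two types with the following rewards.

| | $b_1$ | $b_2$ | $b_3$ | $b_4$ | actions of other gadgets |
|---|---|---|---|---|---|
| explorer | $0$ | $-F$ | $-F'$ | $-F'-z$ | $-F-z$ |
| blocker | $0$ | $-x$ | $-x$ | $-J$ | $-x$ |

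We use the following gadgets:

- an *anchor* $(0,0,x)$;
- a *sign gadget* $(y_i,y_i,x)$ for each $i$;
- the gadget $(0,y_i,y_{i+1})$ for each rising $i$;
- the gadget $(y_{i+1},y_i,x)$ for each falling $i$.

For each coordinate other than $z$, we add a type whose reward equals that coordinate on every action.

The added types have all gaps zero. So they affect no markup, and in (3) they force $w$ to point along the $z$-axis. The informative pairs are then the explorers' pairs in the last two columns. Their gaps are at least $z$, by comparison with $b_3$ and $b_2$. In the anchor these gaps equal $\max\{z,0\}$. The gap constraint in (3) is therefore $z=\varepsilon$.

When $z>0$, both types of a gadget have an optimal action among that gadget's own actions. Every explorer from another gadget has a positive gap there. Hence only an explorer's own blocker can raise its markup above one.

**Upper bound on $\Pi$.** Let $\|\theta\|\le1$ and $z>0$, and let $P$ be the least informative price. We show that $P\le2z^\rho$. We may assume $P>z$.

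If $x\le0$, the last column is optimal for the anchor's blocker. The anchor's explorer then has markup one, so $P\le z$. Thus $x>0$.

If $y_i<0$, then in the $i$-th sign gadget $b_1$ is optimal for the blocker but not for the explorer. This explorer has markup one and informative gaps $z$, so again $P\le z$. Thus all $y_i\ge0$.

It follows that the gaps are the negatives of the table entries. Using $b=b_4$ in the definition of the markup, each gadget gives
$$P\le(F+z)\max\{1,\ J/(F'+z)\}.$$
Put $Y_i=y_i+z\in(0,2]$. Since $P>z$, a rising index gives $P\le zY_{i+1}/Y_i$. A falling index gives $P\le2Y_{i+1}/Y_i$. Multiplying around the cycle yields $P^n\le2^nz^k$.

**Lower bound on $\Pi$.** Take $z=\varepsilon\le1$, $x=1$ and $y_i=\varepsilon^{\{i\rho\}}\in[\varepsilon,1]$. In every gadget, $0\le F\le F'$ and $J\le x$. So the explorer's markup is at least $J/(F'+z)$, and its informative prices are at least $J(F+z)/(F'+z)$.

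This quantity equals $1$ for the anchor and the sign gadgets. For rising $i$ it is at least $\varepsilon y_{i+1}/(2y_i)=\varepsilon^\rho/2$. For falling $i$ it is at least $y_{i+1}/(2y_i)=\varepsilon^\rho/2$. Dividing $\theta$ by $\sqrt{n+2}$ shows that $\Pi(\varepsilon)=\Omega(\varepsilon^\rho)$. ∎

### A.4 Proof of Theorem 3

(a) By compactness and homogeneity, $\max_b\Delta_{m,b}(\theta)\ge c\|\theta\|$ for all $m$ and $\theta$. All gaps are at most $2\|\theta\|$, so every markup is at most $2/c$. Hence $\Pi(\varepsilon)=O(\varepsilon)$.

(b) If $K>d$, the feature differences of each type generically span $\mathbb R^d$, and (a) applies.

Generically, any $d$ or fewer features are linearly independent. If $M\ge d$, then at every $\theta$ each $w\neq0$ has an informative pair that is optimal. So $\Pi\equiv0$.

Now let $K\le d$ and $M<d$. Generically, the feature differences of type 1 span a subspace of dimension $K-1<d$ that contains no difference between distinct actions of another type. We can thus choose $\theta_0$ of norm $1/2$ at which type 1 is indifferent among all actions and no other type has a tie. Let $a$ be optimal for type 2 at $\theta_0$. Choose $\theta_1$ at which $a$ is uniquely optimal for type 1.

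Consider $\theta_0+\varepsilon\theta_1$ for small $\varepsilon$. The gaps of type 1 outside $a$ are proportional to $\varepsilon$, and the positive gaps of the other types are $\Theta(1)$. Comparison with type 2 gives $\kappa_1=\Omega(1/\varepsilon)$. So every suboptimal pair has price $\Omega(1)$.

Since $M+1\le d$, some $w$ is orthogonal to the $M$ optimal features but not to $\phi(1,b)$ for a chosen $b\ne a$. Its least informative gap is proportional to $\varepsilon$, and its least informative price is $\Omega(1)$. Hence $\rho=0$. ∎

## B Missing Details for Section 4

Throughout this appendix, $\delta=T^{-1/(3-\rho)}$. Thus $\delta\le\delta_t$ and $T\delta=\delta^{\rho-2}\ge\sqrt T$. For a pair $A=(m,a)$ we write $\phi_A$, $\sigma_A$ and $q_A=q_m^t(a)$. Let $\mathcal D$ be the finite set of differences $\phi(m,a)-\phi(m,b)$. We use the quantity $v_t=\|\phi_t\|_{\Gamma_t}^2$ and the confidence event $\mathcal E$ from Lemma 6 in Appendix D.

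### B.1 Proof of Lemma 2

Let $p$ put probability $\min\{1,\ell/\hat\Delta_{m,a}\}$ on $a$ and the rest on $\hat a_m$. Give each type a favorite lottery from the menu $\{p,p_1,\dots,p_M\}$. Any such assignment satisfies (2). It meets the budget because $p_j$ is available to $j$. Since $\langle\hat\Delta_m,p\rangle\le\ell$, we may give $p$ to type $m$. This bounds the value of the program for $(m,a)$ from below, and averaging loses a factor of at most $MK$. ∎

### B.2 How much the algorithm explores

We first round near-ties to exact ties.

**Lemma 4.** *For every $\theta$ and $\varepsilon>0$, there are $\gamma\in[c\varepsilon,\varepsilon/2]$ and $\theta'$ with $\|\theta'\|\le\|\theta\|$ such that every pair $A$ satisfies*
$$|\Delta_A(\theta')-\Delta_A(\theta)|\le\gamma,\qquad\Delta_A(\theta')\in\{0\}\cup[2\gamma,\infty).$$

*Proof.* Consider the finitely many subspaces $V$ that are orthogonal complements of subsets of $\mathcal D$. Choose $H_0$ such that every nonzero projection of an element of $\mathcal D$ onto such a $V$ has norm at least $1/H_0$. Set $\theta_0=\theta$ and $\gamma_i=(1+4H_0)^{i-d}\varepsilon/2$.

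Let $V_i$ be the orthogonal complement of $\{f\in\mathcal D:\langle f,\theta_i\rangle=0\}$, so that $\theta_i\in V_i$. If some $f\in\mathcal D$ has $0<|\langle f,\theta_i\rangle|<2\gamma_i$, let $\theta_{i+1}$ be the orthogonal projection of $\theta_i$ onto $V_i\cap f^\perp$. Otherwise stop.

Each step moves the point by at most $2H_0\gamma_i$, so $2\|\theta_i-\theta\|\le\gamma_i$ by induction. The norm never increases. The dimension of $V_i$ strictly decreases, so the process stops at some $i\le d$. Take $\theta'=\theta_i$ and $\gamma=\gamma_i$. The claims follow because gaps are $2$-Lipschitz, and each gap at $\theta'$ has the form $\langle f,\theta'\rangle$ with $f\in\mathcal D$. ∎

**Lemma 5.** *There is a constant $c_1>0$ such that the following hold in every active round with $\|\hat\theta_t\|\le3\alpha$.*

*(a) Every pair has $q_A\ge c_1\delta_t/\alpha$. If $\hat\Delta_A=0$, then $q_A\ge1/(MK)$.*

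*(b) If $\hat\Delta_A=\varepsilon>0$, then $\phi_A$ lies in the span of those $\phi_B$ for which $\hat\Delta_B<\varepsilon$ or*
$$q_B\ge c_1\frac{\min\{\varepsilon,\delta\}}{\alpha\,\varepsilon^\rho}.\tag{8}$$

*Proof.* (a) All gaps are at most $6\alpha$. For $A=(m,a)$, let $p_j$ put probability $\delta_t/(6\alpha)$ on $a$ and the rest on $\hat a_j$. Apply Lemma 2 with $\ell=\delta_t\hat\Delta_A/(6\alpha)$.

(b) Suppose not. Then some $w$ is orthogonal to that span but not to $\phi_A$. Thus $\min_{\mathcal I(w)}\hat\Delta_B=\varepsilon$, and no pair in $\mathcal I(w)$ satisfies (8).

Apply Lemma 4 to $\hat\theta_t$ and $\varepsilon$, and write $\Delta'$ for gaps at $\theta'$. The least informative gap at $\theta'$ lies in $[\varepsilon/2,3\varepsilon/2]$. By (4), some $B=(i,b)\in\mathcal I(w)$ has
$$\kappa\Delta'_B\le C\alpha\varepsilon^\rho,\qquad\text{where }\kappa=\kappa_i(\theta').$$

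By the definition of the markup, each type $j$ has an action $k$ with $\Delta'_{i,k}>0$ and $\Delta'_{j,k}\le\kappa\Delta'_{i,k}$. Rounding ensures $\Delta'_{i,k}\ge2\gamma$. Therefore
$$\hat\Delta_{i,k}\ge\Delta'_{i,k}/2\ge\gamma,\qquad\hat\Delta_{j,k}\le2\kappa\hat\Delta_{i,k}+\gamma\le3\kappa\hat\Delta_{i,k}.$$
Let $p_j$ put probability $\min\{1,\delta/(3\kappa\hat\Delta_{i,k})\}$ on $k$ and the rest on $\hat a_j$. This lottery costs type $j$ at most $\delta$, and costs type $i$ at least $\ell=\min\{\gamma,\delta\}/(3\kappa)$.

Since $\hat\Delta_B\le2\Delta'_B$, we get
$$\frac{\ell}{\hat\Delta_B}\ge c\,\frac{\min\{\varepsilon,\delta\}}{\alpha\varepsilon^\rho}.$$
Also $\min\{\varepsilon,\delta\}/\varepsilon^\rho\le\delta^{1-\rho}\le1$. For small enough $c_1$, Lemma 2 now shows that $B$ satisfies (8), a contradiction. ∎

### B.3 Proof of Theorem 4

The argument applies to both models.

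**Regret decomposition.** By Lemma 6(c) and Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $2T\,\mathbb E[\|\theta^*\|\mathbf 1_{\mathcal E^c}]\le C$.

On $\mathcal E$ we have $\|\hat\theta_t\|\le\|\hat\theta_1\|+2\alpha\le3\alpha$, and inactive rounds have zero regret. In an active round on $\mathcal E$,
$$\Delta_{I_t,a_t}(\theta^*)\le\hat\Delta_{I_t,a_t}+\alpha\sqrt{v_t}+W_t,\qquad W_t=\max_A(\alpha\sigma_A-\hat\Delta_A).$$
The first terms have expected sum at most $\sum_{n\le T}n^{-1/(3-\rho)}\le2T\delta$. The second terms sum to at most $\alpha^2\sqrt T$ by Lemma 6(a). The terms $W_t$ that are at most $\alpha\delta$ sum to at most $\alpha T\delta$.

Call a round *critical* if it is active, $\|\hat\theta_t\|\le3\alpha$, and $W_t>\alpha\delta$. This property is determined by $\mathcal F_t$. It remains to prove
$$\mathbb E\sum_{t\text{ critical}}W_t\le C\alpha^9\delta^{\rho-2}.\tag{9}$$

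**Choosing an uncertain pair.** Fix $H\ge1$ with the following property: whenever a feature lies in the span of a set of features, it is a combination of them whose coefficients have $\ell_1$-norm at most $H$. Such an $H$ exists by finiteness.

In a critical round, start from a pair attaining $W_t$. Its width is at least $W_t/\alpha>\delta$, and its gap is at most $\alpha$ times its width. While some pair has a strictly smaller gap and at least $1/(4H)$ times the current width, move to that pair. After fewer than $MK$ moves we reach a pair $A=(m,a)$, with width $\sigma$ and gap $\varepsilon$, such that
$$W_t\le C\alpha\sigma,\qquad\sigma\ge c\delta,\qquad\varepsilon\le C\alpha\sigma,\tag{10}$$
and every pair with gap below $\varepsilon$ has width below $\sigma/(4H)$.

If $\varepsilon=0$, Lemma 5(a) gives $\sigma\le C\,\mathbb E_t\sqrt{v_t}$. These rounds contribute at most $C\alpha^2\sqrt T$ to (9). From now on, assume $\varepsilon>0$.

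**An observation that moves the gap.** Let $f=\phi(m,a)-\phi(m,\hat a_m)\in\mathcal D$, so that $|\langle f,\hat\theta_t\rangle|=\varepsilon$. The pair $(m,\hat a_m)$ has gap zero, so its width is below $\sigma/4$. Hence
$$\|f\|_{\Gamma_t}\le5\sigma/4,\qquad f^\top\Gamma_t\phi_A\ge3\sigma^2/4.$$
Expand $\phi_A$ using Lemma 5(b). Pairs with gap below $\varepsilon$ contribute at most $H\cdot\frac{\sigma}{4H}\cdot\frac{5\sigma}4=\frac5{16}\sigma^2$ to $f^\top\Gamma_t\phi_A$. So some pair $B$ satisfying (8) has $|f^\top\Gamma_t\phi_B|\ge7\sigma^2/(16H)$. If $B$ is played, then
$$|f^\top\Gamma_{t+1}\phi_t|=\frac{|f^\top\Gamma_t\phi_B|}{1+v_t}\ge\frac{7\sigma^2}{32H}.$$

**Charging to local time.** Choose powers of two $u$ and $\lambda$ with
$$2\sigma\le u<4\sigma,\qquad\max\{\varepsilon,\sigma^2\}\le\lambda<2\max\{\varepsilon,\sigma^2\}.$$
Let $G_t=G_t(f,u,\lambda)$ be the local-time increment of Lemma 7. The pair $B$ is played with probability at least $\beta_{\min}q_B$, so Lemma 7(a) gives $\mathbb E_tG_t\ge cq_B\sigma^4/\lambda$. Thus
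$$\sigma\le C\,\frac{\lambda}{q_B\sigma^2}\cdot\frac{\mathbb E_tG_t}{u}.$$
We bound the factor $\lambda/(q_B\sigma^2)$ in three cases.

- If $\varepsilon\le\sigma^2$, it is at most $2/q_B\le C\alpha/\delta$, by Lemma 5(a).
- If $\sigma^2<\varepsilon\le\delta$, it is at most $C\alpha\varepsilon^\rho/\sigma^2$, by (8).
- If $\varepsilon>\max\{\sigma^2,\delta\}$, it is at most $C\alpha\varepsilon^{1+\rho}/(\delta\sigma^2)\le C\alpha^3\sigma^{\rho-1}/\delta$, by (8) and (10).

Since $\sigma\ge c\delta$ and $0\le\rho\le1$, each bound is at most $C\alpha^3\delta^{\rho-2}$. Therefore
$$W_t\le C\alpha^4\delta^{\rho-2}\,\mathbb E_t[G_t(f,u,\lambda)]/u.$$

The triple $(f,u,\lambda)$ is determined by $\mathcal F_t$, and it satisfies $c\delta\le u\le4$ and $c\delta^2\le\lambda\le12\alpha$. It thus belongs to a fixed set of at most $C\alpha^4$ triples. For each fixed triple, $G_t\ge0$ and $\mathbb E\sum_tG_t/u\le2\alpha$ by Lemma 7. Summing over triples proves (9). Finally, $\alpha^9\le C\log^5T$. ∎

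### B.4 Proof of Theorem 5

On $\mathcal E$, the gate condition holds whenever all widths are below $\Delta_{\min}/(4\alpha)$. So in each active round some width is at least this large, and Lemma 5(a) gives
$$\mathbb E_tv_t\ge c\,\delta_t\Delta_{\min}^2/\alpha^3.$$
Since $v_t\in[0,1]$, we have $\mathbb E_te^{-v_t}\le e^{-\mathbb E_tv_t/2}$. Apply Markov's inequality to the resulting supermartingale. With probability at least $1-1/T$,
$$\sum_t\mathbb E_tv_t\le2\sum_tv_t+2\log T\le C\alpha^2.$$
If there are $N$ active rounds, their budgets sum to at least $\sqrt N$. On the intersection of the two events, $N\le C\alpha^{10}/\Delta_{\min}^4$ and the regret is at most $2N$. The failure events contribute $O(1)$. ∎

## C Missing Details for Section 5

### C.1 Proof of Lemma 3

Jensen's inequality gives $h\ge1$. On $Q_\delta$ we therefore have $q(a)\ge\delta/K$, and hence $h\le2$. In particular, $Q_\delta$ is compact. Conversely, every lottery with all entries at least $2\delta/K$ lies in $Q_\delta$. Mixing a best action with the uniform lottery, with weight $2\delta$ on the latter, shows that the optimal loss $\ell=\langle\Delta,q\rangle$ lies in $[\delta S,2\delta S]$.

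Let $S>0$. Fix $a$, put $\mu=2\Delta_a/S$, and consider the direction
$$D=(\mathbf e_a-q)+\mu\,(q-\mathbf 1/K).$$
Its entries sum to zero. Since $\ell\le S/2$,
$$\langle\Delta,D\rangle=\Delta_a-\ell-\mu(S-\ell)\le-\ell<0.$$
By optimality, small steps along $D$ must leave $Q_\delta$. So some action $b$ with a tight constraint $q(b)=\delta h(q)/K$ satisfies $KD_b\le\delta\langle\nabla h(q),D\rangle$.

On the left, $KD_b\ge-2\delta-\mu$. On the right, we use $\sum_k1/q(k)\le K^2/\delta$ and $L\ge1$:
$$\delta\langle\nabla h(q),D\rangle=-\frac\delta{KL}\Big(\frac1{q(a)}-K+\mu K-\frac\mu K\sum_k\frac1{q(k)}\Big)\le-\frac{\delta}{KLq(a)}+\delta+\mu.$$
Hence $\delta/(KLq(a))\le3\delta+2\mu\le4(\delta+\Delta_a/S)$, as claimed. ∎

### C.2 Proof of Theorem 6(a)

If $\delta=1/4$, the bound follows from $R_T\le2T$. Otherwise $L\le\log(1+T)$.

We adapt the one-round analysis of Foster & Rakhlin (2020). Condition on the history and the arriving type $m$. Let $q$ be her lottery, $a^*$ her optimal action, and $\hat S$ the mean of $\hat\Delta_m$. Put
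$$\xi(a)=\langle\phi(m,a),\theta^*-\hat\theta_t\rangle,\qquad E=\sum_aq(a)\xi(a)^2.$$
Her expected regret equals
$$\langle\hat\Delta_m,q\rangle-\hat\Delta_{m,a^*}+\xi(a^*)-\langle q,\xi\rangle.\tag{11}$$
Her true stake lies in $[s,2]$ and differs from $\hat S$ by at most $2\|\xi\|_\infty$. Also $\|\xi\|_\infty^2\le KE/\delta$.

If $\|\xi\|_\infty\ge s/4$, then (11) is at most $4\delta+3\|\xi\|_\infty\le4\delta+12KE/(\delta s)$.

Otherwise $\hat S\in[s/2,3]$. Put $\lambda=\delta\hat S$. Lemma 3 and the AM–GM inequality give
$$\xi(a^*)\le\sqrt{E/q(a^*)}\le\lambda+\hat\Delta_{m,a^*}+\frac{KLE}\lambda,\qquad|\langle q,\xi\rangle|\le\sqrt E\le\lambda+\frac E{4\lambda}.$$
So (11) is at most $4\lambda+2KLE/\lambda$.

In both cases, (11) is at most $12\delta+12KLE/(\delta s)$. Summing over rounds and applying Lemma 6(b),
$$R_T\le12\delta T+\frac{48Kd\log^2(1+T)}{\delta s}=60\sqrt{KdT/s}\,\log(1+T).\qquad∎$$

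### C.3 Proof of Theorem 6(b)

Constants in this proof are absolute. The construction refines the coupling of easy and hard types used by Anonymous (2026).

**The instance.** Let $n=d-1$, $k=\lfloor(K-1)/2\rfloor$ and $\varepsilon=\sqrt{nk/(sT)}$. The actions are $0$, the *near* actions $1,\dots,k$, and the remaining *far* actions, of which there are at least $K/3$. Let $\theta^*_0=1/2$, and let $\theta^*_1,\dots,\theta^*_n$ be independent and uniform on $\{\pm\varepsilon\}$.

Type $0$ has probability $1/2$. Its feature is $\mathbf e_0$ at action $0$ and $-\mathbf e_0$ elsewhere. For $i\in[n]$ and $a\in[k]$, type $(i,a)$ has probability $1/(2nk)$ and the following features.

| action $0$ | action $a$ | other near actions | far actions |
|---|---|---|---|
| $0$ | $\mathbf e_i$ | $-\frac\varepsilon2\mathbf e_0$ | $-6s\,\mathbf e_0$ |

All stakes are at least $s$. For large $T$, we have $\|\theta^*\|\le1$ and $\varepsilon\le s$. Let $\bar R$ be the regret averaged over the signs. We may assume that $\bar R\le\varepsilon T=nk/(s\varepsilon)$, since otherwise we are done.

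Fix $i$. Write $\mathbb E_-$ for expectation given $\theta_i^*=-\varepsilon$, and let $N_i$ count the plays of $\mathbf e_i$. Call a round *accurate* if $|\hat\theta_{t,0}-1/2|\le1/4$ and $|\hat\theta_{t,i}+\varepsilon|\le\varepsilon/2$.

**Accurate rounds.** Write $q_a$ for the lottery of type $(i,a)$. Let $\nu_t$ be the probability that report $0$ does not receive action $0$. In an accurate round, type $(i,a)$ prefers action $0$, her near gaps are at least $\varepsilon/8$, and all her gaps are at most $6s$. She does not gain by reporting type $0$, so
$$\sum_{b\in[k]}q_a(b)\le48s\nu_t/\varepsilon.$$
Her gap vector is $D+\gamma\mathbf e_a$, where $D$ and $\gamma>0$ do not depend on $a$. Adding the two constraints (2) between $(i,a)$ and $(i,b)$ gives
$$q_a(a)+q_b(b)\le q_a(b)+q_b(a).$$
Summing over $a,b\in[k]$, we get $\sum_aq_a(a)\le48s\nu_t/\varepsilon$. So $\mathbf e_i$ is played with probability at most $24s\nu_t/(nk\varepsilon)$.

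Type $0$ contributes regret $\nu_t/2$ per round, so $\mathbb E_-\sum_t\nu_t\le4\bar R$. Accurate rounds therefore contribute at most $96/\varepsilon^2$ to $\mathbb E_-N_i$.

**Inaccurate rounds.** A round with $|\hat\theta_{t,0}-1/2|>1/4$ has conditional mean squared prediction error at least $1/32$. By Lemma 6(b), the expected number of such rounds is at most $128d\log(1+T)$. This is at most $\varepsilon^{-2}$ for large $T$.

After $j$ plays of $\mathbf e_i$, we have $\hat\theta_{t,i}+\varepsilon=(\varepsilon+S_j)/(1+j)$, where $S_j$ is the sum of the first $j$ noises for that feature. For $j\ge2$, this exceeds $\varepsilon/2$ in absolute value only if $|S_j|>j\varepsilon/4$. That event has probability at most $2e^{-j\varepsilon^2/32}$. Summing over $j$ and adding the earlier terms gives $\mathbb E_-N_i\le C/\varepsilon^2$.

**Testing.** The Kullback–Leibler divergence between the laws of the history under the two signs of $\theta_i^*$ is at most $2\varepsilon^2\mathbb E_-N_i\le C$. Consider a round in which some type $(i,a)$ arrives. Playing $\mathbf e_i$ costs $\varepsilon$ under the negative sign, and not playing it costs at least $\varepsilon$ under the positive sign. By the Bretagnolle–Huber inequality, these two error probabilities sum to at least $e^{-C}/2$.

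Such types have total probability $1/(2n)$. Summing over $i$ and $t$ gives $\bar R\ge c\varepsilon T\ge c\sqrt{KdT/s}$. ∎

## D Technical Lemmas

Let $v_t=\|\phi_t\|_{\Gamma_t}^2\le1$ and $\xi_t=\langle\phi_t,\theta^*-\hat\theta_t\rangle$. The first lemma collects standard facts about least squares.

**Lemma 6.** *In both models, for any adaptively chosen features:*

*(a) $\sum_{t\le T}v_t\le2d\log(1+T)$.*

*(b) $\mathbb E\sum_{t\le T}\xi_t^2\le4d\log(1+T)=\alpha^2/4$.*

*(c) The event $\mathcal E=\{\|\hat\theta_t-\theta^*\|_{\Gamma_t^{-1}}\le\alpha\text{ for all }t\le T\}$ has probability at least $1-T^{-2}$.*

*Proof.* The determinant lemma gives
$$\sum_t\log(1+v_t)=\log\det(\Gamma_1\Gamma_{T+1}^{-1})\le d\log(1+T).$$
Part (a) follows from $v\le2\log(1+v)$ on $[0,1]$.

For (b), put $Y_t=\|\hat\theta_t-\theta^*\|_{\Gamma_t^{-1}}^2$. Expanding (1) gives
$$Y_{t+1}-Y_t=-\xi_t^2-2\xi_t\eta_t+(\xi_t+\eta_t)^2\frac{v_t}{1+v_t}.$$
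Its mean over $\eta_t$ is $(v_t-\xi_t^2)/(1+v_t)\le\log(1+v_t)-\xi_t^2/2$. Sum over $t$ and use $\mathbb EY_1\le d$.

For (c) in the frequentist model, Theorem 2 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-T^{-2}$,
$$\sqrt{Y_t}\le1+\sqrt{d\log(1+T)+4\log T}\le\alpha\qquad\text{for all }t\le T.$$
In the Bayesian model, $Y_t\sim\chi_d^2$. We use $\Pr(\chi^2_d>2d+3x)\le e^{-x}$ (Laurent & Massart, 2000) with $x=3\log T$, and take a union bound. ∎

The second lemma is a discrete version of the local-time bound that follows from Tanaka's formula. For $\lambda>0$, let
$$\psi(x)=\sqrt{x^2+\lambda^2},\qquad\Psi_\lambda(x,g)=\mathbb E_{Z\sim\mathcal N(0,1)}\psi(x+gZ)-\psi(x).$$

**Lemma 7.** *(a) The function $\Psi_\lambda$ is nonnegative. If $|x|\le\lambda$ and $0\le g_0\le\min\{|g|,\lambda\}$, then $\Psi_\lambda(x,g)\ge cg_0^2/\lambda$.*

*(b) For fixed $f\in\mathbb R^d$ and $u,\lambda>0$, define*
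$$G_t(f,u,\lambda)=\mathbf 1\{\|f\|_{\Gamma_t}\le u\}\ \Psi_\lambda\big(\langle f,\hat\theta_t\rangle,\ f^\top\Gamma_{t+1}\phi_t\big).$$
*Then $\mathbb E\sum_{t\le T}G_t(f,u,\lambda)\le2\alpha u$ in both models.*

*Proof.* (a) As a function of $g$, $\Psi_\lambda$ is even and convex and vanishes at zero. It is therefore nonnegative and nondecreasing in $|g|$. On $[-2\lambda,2\lambda]$ we have $\psi''\ge5^{-3/2}/\lambda$. Subtracting the tangent at $x$ gives
$$\Psi_\lambda(x,g_0)\ge\frac{5^{-3/2}g_0^2}{2\lambda}\,\mathbb E\big[Z^2\mathbf 1\{|Z|\le1\}\big].$$

(b) Put $X_t=\langle f,\hat\theta_t\rangle$, $g_t=f^\top\Gamma_{t+1}\phi_t$ and $J_t=\mathbf 1\{\|f\|_{\Gamma_t}\le u\}$. By (1), $X_{t+1}=X_t+g_t(\eta_t+\xi_t)$. The Sherman–Morrison formula gives
$$\|f\|_{\Gamma_t}^2-\|f\|_{\Gamma_{t+1}}^2=(1+v_t)g_t^2.$$
So $J_t$ is nondecreasing in $t$, and $\sum_tJ_tg_t^2\le u^2$.

Since $\psi$ is $1$-Lipschitz,
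$$\psi(X_t+g_t\eta_t)-\psi(X_t)\le\psi(X_{t+1})-\psi(X_t)+|g_t\xi_t|.$$
Multiply by $J_t$ and sum over $t$. The differences on the right telescope, and their sum is at most $|\sum_tJ_tg_t(\eta_t+\xi_t)|$. The noise $\eta_t$ is independent of $(\theta^*,\mathcal F_t,\phi_t)$. Taking expectations therefore gives
$$\mathbb E\sum_tG_t\le\mathbb E\Big|\sum_tJ_tg_t\eta_t\Big|+2\,\mathbb E\sum_tJ_t|g_t\xi_t|\le u+2u\Big(\mathbb E\sum_t\xi_t^2\Big)^{1/2}.$$
By Lemma 6(b), this is at most $u+\alpha u\le2\alpha u$. ∎
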